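# SHORTEST PATHS IN COMPACT SUBANALYTIC SETS ARE SEMISMOOTH OF POSITIVE ORDER, BUT THEIR LENGTH NEED NOT BE

Claude

*Autonomous unpublished manuscript*

**Abstract** Bolte, Daniilidis and Lewis showed that locally Lipschitz subanalytic mappings are semismooth of some positive order. We determine whether this survives minimization over curves in the shortest path problem. For the optimal value it does not. For every $k$ we construct a compact semialgebraic subset of $\mathbf R^5$ whose inner distance from a point is Lipschitz and semismooth near an interior point $q$, yet departs from its linearization at $q$ by at least $s/\log_k(1/s)$ at small distances $s$ along a ray. Here $\log_k$ is the $k$-fold logarithm. For the minimizers it does survive. In a closed set definable in a polynomially bounded o-minimal structure, shortest paths are semismooth of positive order, and their total curvature is bounded by a constant depending only on the set.

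**Key words** Semismoothness, semialgebraic set, o-minimal structure, inner distance, total curvature, Lipschitz stratification.

## 1 Introduction

A locally Lipschitz, directionally differentiable mapping $F$ is *semismooth* at $x$ if

$$F'(x+d;d)-F'(x;d)=o(|d|)\tag{1.1}$$

as $x+d$ tends to $x$ through points of differentiability. It is semismooth *of order* $\gamma>0$ if the right side is $O(|d|^{1+\gamma})$. Bolte, Daniilidis and Lewis [5] proved (1.1) for all locally Lipschitz tame mappings. For subanalytic mappings they obtained a positive order, and from it a doubly exponential error bound for Newton's method. The order can be arbitrarily small, already for projections onto spectrahedra [6], but it is always positive.

Minimization over finitely many variables preserves definability, so these results cover Lipschitz value functions and solution maps of finite-dimensional problems with globally subanalytic data. We ask how far they extend when the unknown is a curve. The simplest such problem is to join two points of a closed set $X\subset\mathbf R^n$ by a shortest path in $X$. Its value is the *inner distance* $d_X$. Neither the value nor the solutions need be definable in the same structure as $X$, so the curve selection argument of [5] does not apply.

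For the value, the positive order is lost entirely. Theorem 4.1 gives, for every $k$, a compact semialgebraic set $X\subset\mathbf R^5$, points $p\in X$ and $q\in\operatorname{int}X$, and a unit vector $e$ such that $f=d_X(p,\cdot)$ is differentiable at $q$ and

$$f(q+se)-f(q)-s\langle\nabla f(q),e\rangle\le-\frac{s}{\log_k(1/s)}\qquad\text{for all small }s>0.\tag{1.2}$$

The function $f$ is still semismooth near $q$. But no power, and no fixed iterate of the logarithm, can serve as a rate in (1.1) for such functions, even with polynomial data in a fixed dimension.

For the solutions, the conclusions of [5] remain true. Suppose that $X$ is closed and definable in a polynomially bounded o-minimal structure, for instance compact and subanalytic. Then every shortest path is semismooth of positive order as a function of arclength (Theorem 3.6). Moreover, the total curvature of shortest paths is bounded, uniformly over definable families of such sets (Theorem 3.7). We do not know whether these paths are semismooth in arbitrary o-minimal structures.

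The closest earlier result we know is that of Bernig and Lytchak [4], who showed that shortest paths in compact subanalytic sets have one-sided directions. Our comparison with almost radial curves is in the spirit of their work. Theorem 3.6 controls velocities as well as secants, and Theorem 3.7 sums the changes of velocity along the whole path. We do not need to know that the path changes stratum only finitely often. Regularity near smooth and analytic obstacles is studied in [3, 2]. Lebedeva and Petrunin [13] bounded the total curvature of shortest paths on convex surfaces in $\mathbf R^3$.

As for the value, Kurdyka and Orro [11] showed that the inner distance of a connected compact subanalytic set lies within any factor $1+\varepsilon$ of a subanalytic distance. Whether it is itself subanalytic is a question attributed to Hardt. Estimate (1.2) implies a negative answer, for which alone we claim no priority. Non-subanalytic distances are well known in sub-Riemannian geometry [1].

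## 2 Preliminaries

**Notation** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the open ball and $\operatorname{Lip}$ for the Lipschitz constant. Paths are Lipschitz maps on compact intervals, and shortest paths are parametrized by arclength. The *total curvature* of such a path is the essential variation of its velocity. This agrees with the definition by turning angles up to a factor of at most $\pi/2$, see [19]. The letters $c,C$ denote positive constants that may change from line to line.

For o-minimal structures we refer to [7], and we freely use definable choice, monotonicity and uniform finiteness. A structure is *polynomially bounded* if every definable function of one variable is $O(t^N)$ at infinity for some $N$. The semialgebraic sets and the globally subanalytic sets are examples. We need two deeper results.

**Quasi-convex decomposition** [12] *For every definable family of subsets of $\mathbf R^N$ there are constants $M,A\ge1$ such that each member is a union of at most $M$ pieces, and any two points $a,b$ of a piece are joined in that piece by a path of length at most $A|a-b|$.*

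Suppose that a member is compact and lies in a ball of radius $\rho$. Chaining the closures of the pieces shows that two points of the same connected component are joined in it by a path of length at most $2MA\rho$.

**Uniform Lipschitz stratification** *In a polynomially bounded structure, consider a definable family of compact subsets $Z$ of a fixed ball in $\mathbf R^N$, each having an isolated point. There are a constant $C$ and filtrations $Z=Z^N\supset\dots\supset Z^0\neq\emptyset$ by closed sets, forming definable families, with the following properties.*

*(i) The stratum $Z^j\setminus Z^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Its tangent space at $q$ is denoted by $T_q$.*

*(ii) If $j\ge1$, $q\in Z^j\setminus Z^{j-1}$ and $e\in T_q$, there is a vector field $V$ on $\mathbf R^N$ with $V(q)=e$, $V(x)\in T_x$ for all $x\in Z$, and $\operatorname{Lip}V\le C|e|/\operatorname{dist}(q,Z^{j-1})$.*

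These stratifications were introduced by Mostowski [15]. Their existence with constants uniform in families is proved in [16, 9]. Property (ii) is Parusiński's extension property [17], applied to the field equal to $0$ on $Z^{j-1}$ and to $e$ at $q$, followed by Kirszbraun's theorem. The isolated point only serves to make $Z^0$ nonempty.

**Definition 2.1.** A Lipschitz vector field $V$ on an open set $\Omega$ is *tangent* to a closed set $Y$ if both $V(x)$ and $-V(x)$ belong to the Clarke tangent cone of $Y$ at every $x\in Y\cap\Omega$.

The Clarke cone is convex, so linear combinations of bounded tangent fields with bounded Lipschitz coefficients are tangent. By Nagumo's theorem, the local flow of a tangent field preserves $Y$ in both time directions. The fields in (ii) are tangent to $Z$, because the Clarke cone is the lower limit of the nearby contingent cones [18, Theorem 6.26].

## 3 Curvature and semismoothness results

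Fix a polynomially bounded o-minimal structure and a definable family $\mathcal X$ of closed subsets of $\mathbf R^n$. Unless stated otherwise, constants depend only on $\mathcal X$.

### 3.1 Minimizers in space-time

We enlarge the problem so that small oscillations of the velocity can be magnified. Let $\mathcal Y$ be the definable family of sets

$$Y=\{(t,\ ax+tu+w):t\in\mathbf R,\ x\in X\},\qquad X\in\mathcal X,\ a>0,\ u,w\in\mathbf R^n.$$

Each time slice $Y_t=\{z:(t,z)\in Y\}$ is homothetic to $X$.

A path $y$ with graph $\Gamma(t)=(t,y(t))$ in $Y$ is a *minimizer* if it minimizes $\int|y'|^2$ among such paths with the same ends. It is *normalized* if it is defined on $[0,1]$, $y(0)=0$ and $|y'|\le1$. By the Cauchy–Schwarz inequality, shortest paths in $X$ are minimizers in $\mathbf R\times X$. Restrictions of minimizers are minimizers. The changes of variables

$$(t,z)\longmapsto\Big(\frac{t-s}{\ell},\ \frac{z-z_0-(t-s)u}{h|\ell|}\Big),\qquad \ell\ne0,\ h>0,\tag{3.1}$$

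preserve $\mathcal Y$. They also preserve minimizers, since they change the energy by a positive factor and by a term depending only on the ends. We call (3.1) a *dilation* if $u=0$ and $h=1$.

We evaluate $y'$ only at its Lebesgue points. For an interval $J$ and an integer $m\ge1$ put

$$\operatorname{Var}_m(y;J)=\sup\Big\{\sum_{i=1}^m|y'(t_i)-y'(t_{i-1})|:\ t_0\le\dots\le t_m\text{ in }J\Big\}.$$

Let $K_m$ be the supremum of $\operatorname{Var}_m(y;[0,1])$ over all normalized minimizers in all $Y\in\mathcal Y$. It is finite, since $K_m\le2m$. By (3.1), every minimizer satisfies

$$|y'-u|\le h\ \text{ on }J\quad\Longrightarrow\quad\operatorname{Var}_m(y;J)\le hK_m.\tag{3.2}$$

We shall bound $K_m$ independently of $m$.

**Lemma 3.1** (first variation). *Let $y$ be a minimizer in $Y$. Let $(a,W)$ be a tangent field near its graph, where $a\in\{0,1\}$ is constant, and put $\xi=W\circ\Gamma$.*

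*(i) If $a=0$, then $\langle y',\xi\rangle$ has a Lipschitz representative, with derivative $\langle y',\xi'\rangle$.*

*(ii) If $a=1$, then $|y'-\xi|$ has a representative with Lipschitz constant at most $\operatorname{Lip}\xi$.*

**Proof.** Let $\phi(t)$ be a test function, and let $(t_h,y_h)$ be the image of $\Gamma$ under the flow of $\phi(t)(a,W)$ at time $h$. The quotients $((t_h,y_h)-\Gamma)/h$ are uniformly Lipschitz and converge uniformly to $\phi\,(a,\xi)$. Their derivatives therefore converge weak-$*$. For small $h$ of either sign, $(t_h,y_h)$ parametrizes the graph of a competitor, whose energy is

$$\int\frac{|y_h'|^2}{t_h'}=\int|y'|^2+h\int\big(2\langle y',(\phi\xi)'\rangle-a\phi'|y'|^2\big)+o(h).$$

Hence $(2\langle y',\xi\rangle-a|y'|^2)'=2\langle y',\xi'\rangle$ in the sense of distributions. This gives (i). If $a=1$ and $v=|y'-\xi|$, it gives $(v^2)'=2\langle\xi-y',\xi'\rangle$. Thus $|(v^2)'|\le2v\operatorname{Lip}\xi$, which proves (ii). $\square$

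For $Y\in\mathcal Y$, let $Y^*$ be $Y\cap\overline B(0,10)$ together with a fixed point of norm $11$. Fix uniform Lipschitz stratifications $(Y^j)$ of these sets. The fields they provide are tangent to $Y$ on $B(0,10)$.

**Lemma 3.2** (supply of tangent fields). *Let $x\in Y^*$, $0<r\le\operatorname{dist}(x,Y^0)$ and $0<\varepsilon\le1/2$. There is $q\in Y^*$ with $|q-x|\le\varepsilon r$ such that, for every $e\in T_q$, some tangent field $V$ on $B(0,10)$ satisfies*

$$|V(x)-e|\le C\varepsilon|e|,\qquad\operatorname{Lip}V\le C|e|/(\varepsilon^nr).$$

**Proof.** Let $j$ be the least index with $\operatorname{dist}(x,Y^j)<\varepsilon^jr$. Then $1\le j\le n+1$. A point $q\in Y^j$ nearest to $x$ satisfies $\operatorname{dist}(q,Y^{j-1})\ge\varepsilon^{j-1}r/2$. The field given by the extension property has both required bounds. $\square$

**Lemma 3.3** (a new direction). *Let $y$ be a normalized minimizer, $D$ a linear subspace of $\mathbf R^{1+n}$, and $0<\kappa\le1$. Suppose that $[0,1]$ is partitioned into $M$ classes so that*

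$$\operatorname{dist}(\Gamma(t)-\Gamma(s),D)\ge\kappa|t-s|$$

*whenever $s,t$ belong to the same class. Then there is a set $\Theta\subset[0,1]$ of at most $C$ points, containing $0$ and $1$, such that for each $t\in[0,1]\setminus\Theta$ some tangent field $V$ on $B(0,10)$ satisfies*

$$|V(\Gamma(t))|\le2,\qquad\operatorname{dist}(V(\Gamma(t)),D)\ge c,\qquad\operatorname{Lip}V\le C/\operatorname{dist}(t,\Theta).$$

*The constants depend only on $\mathcal X$, $M$ and $\kappa$.*

**Proof.** Consider the sets

$$Z=\{q\in Y^*:\operatorname{dist}(e,D)\le\delta|e|\text{ for all }e\in T_q\}\supset Y^0.$$

They form a definable family with parameters $Y,D,\delta$. Take a quasi-convex decomposition of this family, with constant $A$, and then fix $\delta=\kappa/(4A)$. The velocity of a path in $Z$ is almost everywhere tangent to the stratum containing the point. Consequently $\operatorname{dist}(a-b,D)\le\kappa|a-b|/4$ for $a,b$ in the same piece.

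Fix a class and a piece, and let $\phi(t)$ be the distance from $\Gamma(t)$ to the piece. For $s,t$ in the class,

$$\kappa|t-s|\le\phi(s)+\phi(t)+\tfrac\kappa4\big(2|t-s|+\phi(s)+\phi(t)\big).$$

The compact intervals with centres $t$ and radii $4\phi(t)/\kappa$ therefore meet pairwise. So they have a common point, which we may take in $[0,1]$. Let $\Theta$ consist of $0$, $1$, and one such point for each class and piece. Then

$$\operatorname{dist}(\Gamma(t),Z)\ge r:=\tfrac\kappa4\operatorname{dist}(t,\Theta).$$

Apply Lemma 3.2 at $\Gamma(t)$, with this $r$ and with $C\varepsilon\le\delta/2$. The resulting point $q$ is not in $Z$. Choosing a unit vector $e\in T_q$ with $\operatorname{dist}(e,D)>\delta$ gives the field. $\square$

### 3.2 Minimizers are almost radial at most scales

For $Y\in\mathcal Y$ and $0<\tau\le2$ define

$$\omega(\tau)=\sup\{\operatorname{dist}(q/\tau,T_q):\ q=(\tau,z)\in Y,\ |z|\le4\tau\},\qquad\sup\emptyset=0.$$

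The next proof uses the selection argument of Kurdyka [10].

**Lemma 3.4.** *For $0<\theta\le1/2$, the set $\{\omega>\theta\}$ has at most $C$ connected components, and each of them satisfies $\sup/\inf\le\theta^{-C}$.*

**Proof.** The first assertion is uniform finiteness. For $\tau\in\{\omega>\theta\}$ choose a point $q(\tau)$ as above with $\operatorname{dist}(q/\tau,T_q)>\theta$, definably in $(Y,\theta,\tau)$. Outside finitely many values of $\tau$, the curve $q$ is $C^1$ and stays locally in one stratum. There $q'\in T_q$, so

$$\theta<|q'-q/\tau|=\tau\,|(q/\tau)'|.$$

The coordinates of $q/\tau$ are bounded and have a bounded number of intervals of monotonicity. Hence $\theta\int_{\{\omega>\theta\}}d\tau/\tau\le C$. The supremum of the ratios $\sup/\inf$, over all components and all $Y$, is thus finite. It is a monotone definable function of $\theta$, and so it is bounded by a power of $1/\theta$. $\square$

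**Proposition 3.5** (radial estimate). *Let $y$ be a normalized minimizer and $\psi(t)=y'(t)-y(t)/t$. If $0<r\le1$, $0<\theta\le c$, and $\omega\le\theta$ on $[\theta^{n+4}r,2r]$, then*

$$|\psi|\le C\theta^{2/(n+4)}\quad\text{on }[r/2,r].$$

**Proof.** *An almost radial field.* Let $\theta^{n+3}r\le\rho\le r/2$, let $\varepsilon\ge\theta$ be small, and put

$$R=\varepsilon^{n+1}\rho,\qquad Q=\{(t,z)\in Y:\ \rho\le t\le r,\ |z|\le2t\}.$$

We claim that near $Q$ there is a tangent field $(1,U)$ with

$$|U(t,z)-z/t|\le C\varepsilon,\qquad\operatorname{Lip}U\le C/R.\tag{3.3}$$

Let $x\in Q$. Every point $q=(\tau,z)\in Y\cap B(x,\rho/4)$ satisfies $\operatorname{dist}(q/\tau,T_q)\le\theta<1$. In particular it is not in $Y^0$. Lemma 3.2 gives a tangent field $V_x$, with Lipschitz constant at most $C\varepsilon/R$, which differs from the field $(1,z/t)$ by at most $C\varepsilon$ on $B(x,R)$.

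Take a maximal $R/4$-separated set $\{x_i\}\subset Q$, and form the field

$$x\longmapsto\sum_i\max\{0,1-|x-x_i|/R\}\,V_{x_i}(x).$$

A bounded number of weights are nonzero at each point, and their sum is at least $1/2$ near $Q$. Dividing this field by its time component proves (3.3).

*An integral estimate.* Use (3.3) with $\varepsilon=\theta$ and $\rho=\theta^{n+3}r$. Along a trajectory of $z'=U(t,z)$ in $Q$, the ratio $z/t$ changes by at most $C\theta\log(r/\rho)\le1/4$. The trajectory through any point of $Q$ with $|z|\le3t/2$ therefore exists, and remains in $Q$, on all of $[\rho,r]$. Write $\Phi_t$ for the flow from time $\rho$ to time $t$.

The continuous curve $t\mapsto\Phi_t^{-1}(y(t))$ joins $y(\rho)$ to $\Phi_r^{-1}(y(r))$ in $Y_\rho\cap\overline B(0,3\rho/2)$. These two points are thus joined in that set by a path $\beta$ of length at most $C\rho$. Traverse $\beta$ at constant speed during $[\rho,\rho+R]$, and keep it constant afterwards. Then $z(t)=\Phi_t(\beta(t))$ competes with $y$ on $[\rho,r]$.

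By Gronwall's inequality, $\Phi_t$ is $C$-Lipschitz for $t\le\rho+R$. So $|z'|\le C\rho/R$ up to that time, and $|z'-z/t|\le C\theta$ afterwards. Since

$$|z'|^2-|z'-z/t|^2=(|z|^2/t)',$$

and the same identity holds for $y$, minimality yields

$$\int_\rho^r|\psi|^2\le\int_\rho^r|z'-z/t|^2\le C\rho^2/R+C\theta^2r\le C\theta^2r.\tag{3.4}$$

*The pointwise estimate.* Now use (3.3) with $\rho=r/2$ and $\varepsilon=\theta^{2/(n+4)}$. On $[r/2,r]$, the function $v=|y'-U\circ\Gamma|$ differs from $|\psi|$ by at most $C\varepsilon$. By Lemma 3.1 it is $C/(\varepsilon^{n+1}r)$-Lipschitz. Compare $v(t)$ with its mean over a subinterval of length $\varepsilon^{n+2}r$ containing $t$. By (3.4),

$$v(t)\le C\varepsilon+C(\theta^2\varepsilon^{-n-2})^{1/2}\le C\varepsilon.\qquad\square$$

For $j\ge0$ put $J_j=[2^{-j-1},2^{-j}]$ and $\psi_j=\sup_{J_j}|\psi|\le2$. Given $0<\delta\le1/2$, let $\theta=c\delta^{(n+4)/2}$. If $\psi_j>\delta$, then $[\theta^{n+4}2^{-j},2^{1-j}]$ meets $\{\omega>\theta\}$. Lemma 3.4 gives the first of the following bounds, and summation over dyadic values of $\delta$ gives the others:

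$$\#\{j:\psi_j>\delta\}\le C\log\frac1\delta,\qquad\sum_{\psi_j\le\delta}\psi_j\le C\delta\log\frac1\delta,\qquad\sum_j\psi_j\le C.\tag{3.5}$$

### 3.3 Regularity of shortest paths

**Theorem 3.6.** *Let $X$ be closed and definable in a polynomially bounded o-minimal structure. Every shortest path in $X$ is semismooth of some positive order at each parameter value, one-sidedly at the ends.*

**Proof.** After a dilation, which may reverse time, it suffices to study a normalized minimizer at $t=0$. By Lemma 3.4, the length of the maximal initial interval on which $\omega\le\theta$ is positive. It is a definable function of $\theta$, hence at least a power of $\theta$ for small $\theta$. Proposition 3.5 now gives $\psi(t)=O(t^\gamma)$ for some $\gamma>0$.

Since $(y/t)'=\psi/t$, the ratio $y(t)/t$ has a limit $u$, and $y(t)/t=u+O(t^\gamma)$. Thus $y'(t)=u+O(t^\gamma)$ almost everywhere, and by averaging at every point of differentiability. $\square$

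**Theorem 3.7.** *Let $\mathcal X$ be a family of closed subsets of $\mathbf R^n$, definable in a polynomially bounded o-minimal structure. There is a constant $C$ such that every shortest path in every $X\in\mathcal X$ has total curvature at most $C$.*

The proof is a descending induction on the number of available tangent fields. Let $0\le k\le n$ and $\Lambda\ge1$. A minimizer has a *$(k,\Lambda)$-frame of scale $\rho$* at time $t$ if, on $B(\Gamma(t),\rho/\Lambda)$, there are tangent fields

$$(1,U),\ (0,W_1),\ \dots,\ (0,W_k)$$

with Lipschitz constants at most $\Lambda/\rho$, with $|U|\le\Lambda$, and with $W_1,\dots,W_k$ pointwise orthonormal. Such a frame is also a frame of every smaller scale. A dilation divides its scale by $|\ell|$.

Consider the inequality

$$\operatorname{Var}_m(y;[0,1])\le\eta K_m+C(\Lambda,\eta)\qquad\text{for all }m\ge1\text{ and }\eta>0,\tag{3.6}$$

and the following two assertions, each made for all $\Lambda$.

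- $P(k)$: (3.6) holds for normalized minimizers that have a $(k,\Lambda)$-frame of scale $1$ at every time.
- $P^*(k)$: (3.6) holds for normalized minimizers that have a $(k,\Lambda)$-frame of scale $\operatorname{dist}(t,\Theta)$ at every $t\notin\Theta$, for some set $\Theta\subset[0,1]$ of at most $\Lambda$ points containing $0$ and $1$.

Note that cutting the interval of a normalized minimizer at one point loses at most $2$ in $\operatorname{Var}_m$.

**Lemma 3.8.** *$P(k)$ implies $P^*(k)$.*

**Proof.** Cut at the points of $\Theta$ and at the midpoints between them, and dilate each piece. There are at most $2\Lambda$ pieces and $\eta$ is arbitrary, so we may assume that the frame at time $t\in(0,1]$ has scale $t$.

On $J_j$ the function $y/t$ has variation at most $\psi_j$. Writing $y'=\psi+y/t$ for increments between different intervals $J_j$, and using (3.2) within each, we obtain

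$$\operatorname{Var}_m(y;[0,1])\le\sum_j\big(\operatorname{Var}_m(y;J_j)+3\psi_j\big),\qquad\operatorname{Var}_m(y;J_j)\le2\psi_jK_m.$$

By (3.5), we can choose $\delta=\delta(\eta)$ so that the terms $\operatorname{Var}_m(y;J_j)$ with $\psi_j\le\delta$ sum to at most $\eta K_m/2$. At most $N=C\log(1/\delta)$ intervals remain. Each dilates to a normalized minimizer with frames of scale $1$. Apply $P(k)$ to these, with $\eta/(2N)$ in place of $\eta$. $\square$

**Lemma 3.9.** *$P(n)$ holds, and $P^*(k+1)$ implies $P(k)$ for $0\le k<n$.*

**Proof.** In this proof $C$ may depend on $\Lambda$. Cut $[0,1]$ into a bounded number of intervals of length at most $1/(4\Lambda)$. It suffices to treat one of them, say $J$. Let $(1,U_0),(0,W_i)$ be the frame at its left end. It is defined on the $1/(2\Lambda)$-neighbourhood of $\Gamma(J)$.

By Lemma 3.1(i), the functions $a_i=\langle y'-U_0\circ\Gamma,W_i\circ\Gamma\rangle$ are $C$-Lipschitz on $J$. Extend them by constants outside $J$, and put

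$$U(t,z)=U_0(t,z)+\sum_ia_i(t)W_i(t,z),\qquad w=y'-U\circ\Gamma,\qquad v=|w|.$$

The field $(1,U)$ is tangent, bounded by $C$ and $C$-Lipschitz, and $w$ is orthogonal to each $W_i\circ\Gamma$. If $k=n$, then $w=0$ and $y'$ is $C$-Lipschitz on $J$. This proves $P(n)$. Assume now that $k<n$.

*Intervals of nearly constant relative speed.* By Lemma 3.1(ii), $v$ is $C$-Lipschitz. Fix a small $\varepsilon>0$ depending only on $\mathcal X$ and $\Lambda$. Consider the maximal dyadic subintervals $I$ of $J$ such that

$$|I|\le\varepsilon v_I,\qquad\text{where }v_I=\min_Iv.$$

They cover $\{v>0\}$, and $v\le(1+C\varepsilon)v_I$ on $I$. If $I\ne J$, its parent violates the defining inequality, whence $v_I\le C|I|/\varepsilon$. It follows that

$$\sum_Iv_I\le C/\varepsilon,\qquad\operatorname{Var}_m(y;J)\le C+\sum_I\big(\operatorname{Var}_m(y;I)+4v_I\big).\tag{3.7}$$

For the second bound, assign each partition point with $v>0$ to an interval $I$ containing it. An increment whose ends $s,t$ are not assigned to the same interval is at most $v(s)+v(t)+C|t-s|$. Each $I$ occurs in at most two such increments.

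*Magnification.* Fix $I=[s,s+\ell]$. Apply (3.1) with $z_0=y(s)$, $u=U(\Gamma(s))$ and $h=2v_I$. Since $|y'-u|\le(1+C\varepsilon)v_I$ on $I$, we obtain a normalized minimizer $\tilde y$, with graph $\tilde\Gamma$, in a set $\tilde Y\in\mathcal Y$.

Up to constant factors, the tangent fields become $(1,\tilde U)$ and $(0,\tilde W_i)$. Here $\tilde U=(U-u)/(2v_I)$ and $\tilde W_i=W_i$, written in the new variables. Let $M,A$ be quasi-convexity constants for $\mathcal X$. The inverse change of variables is $C\ell$-Lipschitz, and $\ell\le\varepsilon v_I\le C\varepsilon$. So the new fields are defined on $B(0,10A)$ and are $C\varepsilon$-Lipschitz there. Moreover $\tilde U(0)=0$. With $e_i=\tilde W_i(0)$ we obtain

$$|\tilde U|\le C\varepsilon,\quad|\tilde W_i-e_i|\le C\varepsilon,\quad|\tilde y'|\ge\tfrac12-C\varepsilon,\quad|\langle\tilde y',e_i\rangle|\le C\varepsilon.\tag{3.8}$$

*Transverse chords.* Let $\Phi_t$ be the flow of $z'=\tilde U(t,z)$ from time $0$ to time $t\in[0,1]$. On $\overline B(0,5A)$ it changes distances by a factor between $1/2$ and $2$, and it moves points at speed at most $C\varepsilon$. The points $\sigma(t)=\Phi_t^{-1}(\tilde y(t))$ have norm at most $2$. They lie in $\tilde Y_0$, which is homothetic to a member of $\mathcal X$. Partition the times into $M$ classes according to a quasi-convex piece containing $\sigma(t)$.

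Let $t_1<t_2$ belong to the same class, and put $\nu=|\tilde y(t_2)-\tilde y(t_1)|/(t_2-t_1)\le1$. Then

$$|\sigma(t_2)-\sigma(t_1)|\le2(\nu+C\varepsilon)(t_2-t_1).$$

Join these two points in $\tilde Y_0$ by a path $\beta$ on $[t_1,t_2]$ with speed at most $2A(\nu+C\varepsilon)$. It stays in $\overline B(0,5A)$. The competitor $\Phi_t(\beta(t))$ has speed at most $4A\nu+C\varepsilon$. Minimality and (3.8) force $\nu\ge1/(10A)$ for small $\varepsilon$. By the last bound in (3.8), Lemma 3.3 applies to $\tilde y$ with

$$D=\mathbf R\times\operatorname{span}(e_1,\dots,e_k),\qquad\kappa=1/(20A).$$

The constants it supplies depend only on $\mathcal X$.

*Enlarging the frame.* For $t\notin\Theta$, take the field $V$ of Lemma 3.3. Subtract a multiple of $(1,\tilde U)$ to remove its time component, and then subtract its projections on the fields $(0,\tilde W_i)$. By (3.8), the total vector subtracted at $\tilde\Gamma(t)$ lies within $C\varepsilon$ of $D$. The remaining field therefore has norm at least $c/2$ at that point. We can normalize it on a ball whose radius is a fixed multiple of $\operatorname{dist}(t,\Theta)$.

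Hence $\tilde y$ satisfies the hypothesis of $P^*(k+1)$, with a constant $\Lambda'$ depending only on $\mathcal X$. For every $\eta'>0$,

$$\operatorname{Var}_m(y;I)=2v_I\operatorname{Var}_m(\tilde y;[0,1])\le2v_I\big(\eta'K_m+C(\Lambda',\eta')\big).$$

Insert this in (3.7). Since $\varepsilon$ was fixed independently of $\eta'$, assertion $P(k)$ follows. $\square$

**Proof of Theorem 3.7.** Lemmas 3.8 and 3.9 give $P^*(0)$. Every normalized minimizer satisfies the hypothesis of Lemma 3.3 with $D=\{0\}\times\mathbf R^n$ and $M=\kappa=1$. Dividing the resulting fields by their time components, we see that it satisfies the hypothesis of $P^*(0)$ with a fixed $\Lambda$.

Taking $\eta=1/2$ in (3.6) yields $K_m\le K_m/2+C$. As $K_m$ is finite, $K_m\le2C$ for every $m$. Finally, a dilation turns any shortest path into a normalized minimizer without changing its total curvature. $\square$

**Remark 3.10.** Each coordinate of such a shortest path is therefore a difference of two convex functions. For closed semialgebraic sets, the bound depends only on $n$ and on the number and degrees of the defining polynomials. Global minimality is needed for a uniform bound, as helices on thin cylinders show.

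## 4 A counterexample: a length function with no positive order

Write $\log_1=\log$ and $\log_{k+1}=\log\circ\log_k$. In this section constants depend only on $k$.

**Theorem 4.1.** *For every $k\ge1$ there are a compact connected semialgebraic set $X\subset\mathbf R^5$, points $p\in X$ and $q\in\operatorname{int}X$, and a unit vector $e$ with the following properties. The function $f=d_X(p,\cdot)$ is $1$-Lipschitz and semismooth near $q$, it is differentiable at $q$, and*

$$f(q+se)-f(q)-s\langle\nabla f(q),e\rangle\le-\frac{s}{\log_k(1/s)}$$

*for all small $s>0$. In particular, $f$ is not semismooth of any positive order at $q$.*

We need a semialgebraic surface carrying shortest paths whose lengths are known exactly and which separate very quickly. We adapt the classical correspondence between lines of curvature and geodesics of a focal surface [8].

Let $g$ be the $1$-periodic function equal to $u(1-u)^2$ on $[0,1]$. It is Lipschitz, it vanishes exactly at the integers, and $g'\ge-1/3$ almost everywhere. Choose a $C^2$ function $G$ with $G''(u)=u+2g(u)$. For $\zeta=(u,w)$ put

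$$h(\zeta)=G(u)+\tfrac12uw^2,\qquad\mu(\zeta)=g(u)+\sqrt{g(u)^2+w^2},\qquad\lambda=u+\mu.$$

Then $\mu(\mu-2g)=w^2$ and

$$\lambda I-\nabla^2h=\begin{pmatrix}\mu-2g&-w\\-w&\mu\end{pmatrix}.$$

The function $\mu$ vanishes only at the points $(i,0)$ with $i\in\mathbf Z$, which we call *singular*. At all other points the kernel of this matrix is spanned by $(1,w/\mu)$.

On the rectangle $\Delta=[\frac12,k+\frac74]\times[0,1]$ define the Lipschitz semialgebraic map

$$P(\zeta)=\Big(\lambda,\ \ \lambda\zeta-\nabla h,\ \ \tfrac12\lambda|\zeta|^2-\langle\zeta,\nabla h\rangle+h\Big)\in\mathbf R\times\mathbf R^2\times\mathbf R.$$

Its third coordinate is $\mu w$. Set

$$\Sigma=P(\Delta),\qquad p=P(\tfrac12,0),\qquad S(x)=x_1+x_4,\qquad\varphi(b)=d_\Sigma(p,b)-S(b)+S(p).$$

The proof of the theorem rests on two lemmas.

**Lemma 4.2** (calibration). *The map $P$ is a homeomorphism onto $\Sigma$, and its inverse is locally Lipschitz away from the images of the singular points. Every path $\alpha=P\circ\zeta$ in $\Sigma$ satisfies*

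$$|\alpha'|^2=((S\circ\alpha)')^2+|(\lambda I-\nabla^2h)\zeta'|^2\tag{4.1}$$

*at almost every time at which $\zeta$ is not singular. The function $\varphi$ is continuous and nonnegative.*

**Proof.** If $x=P(u,w)$, then

$$u+2g(u)+\frac{x_3^2}{(x_1-u)^3}=x_1,$$

where the fraction is read as $0$ if $x_3=0$. As a function of $u<x_1$, or of all $u$ if $x_3=0$, the left side increases at rate at least $1/3$. So $x$ determines $u$, then $\mu=x_1-u$, and then $w\ge0$. Where $\mu>0$, both $u$ and $w=x_3/\mu$ depend on $x$ in a locally Lipschitz way.

Put $\xi=(\lambda I-\nabla^2h)\zeta'$. Differentiation gives

$$\alpha'=\big(\lambda',\ \ \lambda'\zeta+\xi,\ \ \tfrac12\lambda'|\zeta|^2+\langle\zeta,\xi\rangle\big).$$

Therefore

$$|\alpha'|^2-((S\circ\alpha)')^2=|\lambda'\zeta+\xi|^2-2\lambda'\big(\tfrac12\lambda'|\zeta|^2+\langle\zeta,\xi\rangle\big)=|\xi|^2,$$

which is (4.1). At almost every time at which $\zeta$ is singular we have $\alpha'=0$. Hence $|(S\circ\alpha)'|\le|\alpha'|$ almost everywhere, and $\varphi\ge0$. Continuity follows from $d_\Sigma(P(\zeta_1),P(\zeta_2))\le C|\zeta_1-\zeta_2|$. $\square$

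The last term of (4.1) vanishes along the graphs of solutions of

$$\frac{dw}{du}=\frac{w}{\mu(u,w)}.\tag{4.2}$$

Along such a graph, with $\varrho=\sqrt{g^2+w^2}$,

$$\frac{d\lambda}{du}=1+g'\Big(1+\frac g\varrho\Big)+\frac{w^2}{\varrho\mu}\ge\frac13,\qquad\frac{d(S\circ P)}{du}=\Big(1+\frac{|\zeta|^2}2\Big)\frac{d\lambda}{du}>0.\tag{4.3}$$

Thus $S$ is an arclength parameter on the image of the graph. We call such an image a *characteristic*. The image of the axis $w=0$ is one of them. For $a>0$, let $w_a$ be the solution of (4.2) with $w_a(\frac12)=a$. It is unique, because the right side is locally Lipschitz in $\{w>0\}$.

**Lemma 4.3** (separation of characteristics).

*(i) As $a\downarrow0$, $w_a\to0$ uniformly on $[\frac12,k+\frac74]$.*

*(ii) For small $a>0$ we have $w_a(k+1)\ge c\,(\log_{k+1}(1/a))^{-2}$, and $\varphi\le Ca$ on the characteristic defined by $w_a$.*

*(iii) $\varphi(P(u,w))=0$ if and only if $w=0$.*

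**Proof.** (i) The function $w_a$ is increasing, and $w_a'\le\min\{1,w_a/(2g)\}$. Suppose that $w_a\to0$ at some point of $(i-1,i)$, where $i$ is an integer. For small $\rho>0$, the second bound gives $w_a(i-\rho)\to0$. The first then gives $\limsup w_a(i+\rho)\le2\rho$. Since

$$\int_\rho^{3/4}\frac{du}{2u(1-u)^2}\le\frac12\log\frac1\rho+C,$$

the second bound yields $\limsup w_a(i+\frac34)\le C\sqrt\rho$. Let $\rho\downarrow0$, and argue successively for $i=1,\dots,k+1$.

(ii) Fix $i\in\{1,\dots,k+1\}$ and put $\rho=\sqrt{w_a(i)}$, which is at most $1/2$ for small $a$. On $[i-\rho,i]$ we have $g\le\rho^2$ and $w_a\le\rho^2$, so $\mu\le3\rho^2$. Hence $\log w_a$ increases by at least $1/(3\rho)$ on this interval. Consequently

$$\frac1{w_a(i)}\le9\Big(\log\frac1{w_a(i-\frac12)}\Big)^2.$$

Iterating this inequality, and using the monotonicity of $w_a$, proves the lower bound. The function $\varphi$ is nonincreasing along a characteristic, and $\varphi(P(\frac12,a))\le Ca$.

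(iii) On the axis $\varphi=0$, because its image is a characteristic starting at $p$. Conversely, let $\varphi(b)=0$, and let $\alpha=P\circ(u,w)$ be a shortest path in $\Sigma$ from $p$ to $b$. Then $(S\circ\alpha)'=1$, so each singular point is visited at most once. By (4.1), $w'=(w/\mu)u'$ almost everywhere. The computation (4.3) then shows that $u'>0$ almost everywhere.

Thus $w$ is a continuous function of $u$. It vanishes at $1/2$, and it solves (4.2) wherever it is positive. By uniqueness in $\{w>0\}$, its graph cannot meet that of any $w_a$. So $0\le w\le w_a$ for every $a>0$, and (i) gives $w=0$. $\square$

**Proof of Theorem 4.1.** We refocus the characteristics at a single point. Regard $\Sigma$ as a subset of $\mathbf R^4\times\{0\}\subset\mathbf R^5$. Let $q=e_5$ and $e=e_3$ be coordinate vectors, and put

$$\Psi(b)=S(b)+|q-b|,\qquad b_0=P(k+\tfrac32,0),\qquad E=\{b\in\Sigma:\Psi(b)=\Psi(b_0)\}.$$

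Since $q$ lies outside the hyperplane containing $\Sigma$, the function $\Psi$ increases strictly along every characteristic. In particular, $b_0$ is the only point of $E$ on the image of the axis. Define

$$X=\Sigma\ \cup\ \bigcup\big\{[b,x]:\ b\in E,\ |x-q|\le\tfrac12\big\}.$$

This set is compact, connected and semialgebraic, and it contains $B(q,\frac12)$. The union of segments is closed and meets $\Sigma$ exactly in $E$. A path from $p$ to a point $x\in B(q,\frac12)$ must therefore reach $E$, and it stays in $\Sigma$ until it first does so. Hence

$$f(x)=\min_{b\in E}\big(d_\Sigma(p,b)+|x-b|\big)=\Psi(b_0)-S(p)+\min_{b\in E}\big(\varphi(b)+|x-b|-|q-b|\big).\tag{4.4}$$

The first expression shows that $f$ is $1$-Lipschitz and semiconcave on this ball. It is therefore semismooth there [14]. By Lemma 4.3(iii), the only minimizer for $x=q$ is $b_0$. So $f(q)=\Psi(b_0)-S(p)$, and $f$ is differentiable at $q$ with

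$$\nabla f(q)=\frac{q-b_0}{|q-b_0|},\qquad\langle\nabla f(q),e\rangle=0.$$

Let $s>0$ be small and take $a=s^2$. By Lemma 4.3(i), along the characteristic defined by $w_a$ the function $\Psi$ is smaller than $\Psi(b_0)$ at $u=k+1$ and larger at $u=k+\frac74$. The characteristic thus meets $E$ at a point $b$ between these values. By Lemma 4.3(ii) and the inequality $\mu\ge w$,

$$\varphi(b)\le Cs^2,\qquad b_3=\mu w\ge w_a(k+1)^2\ge c\,(\log_{k+1}(1/s))^{-4}.$$

Use this point in (4.4). Concavity of the square root gives

$$f(q+se)-f(q)\le\varphi(b)+\frac{s^2-2sb_3}{2|q-b|}\le Cs^2-\frac{cs}{(\log_{k+1}(1/s))^4}\le-\frac{s}{\log_k(1/s)}$$

for all small $s$.

Finally, suppose that $f$ were semismooth of order $\gamma>0$ at $q$. Integrating along almost every ray, and using continuity, we would get $f(q+d)-f(q)-\langle\nabla f(q),d\rangle=O(|d|^{1+\gamma})$. This contradicts the last estimate. $\square$

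**Remark 4.4.** The quotient $(f(q)-f(q+se))/s$ tends to $0$ more slowly than every positive power of $s$. So $d_X$ is not definable in any polynomially bounded o-minimal structure. The theorem also shows that the estimates of [5, Remarks 3.5 and 3.7], on which the Newton rate of that paper rests, do not extend to inner distances of semialgebraic sets.

**Remark 4.5.** The example separates the regularity of shortest paths from their stability. The shortest path from $p$ to $q$ is unique and lies in the hyperplane $\{x_3=0\}$. If a shortest path from $p$ to $q+se$ first meets $E$ at $b$, then convexity of the norm gives

$$f(q+se)-f(q)\ge|q+se-b|-|q-b|\ge-sb_3.$$

Hence $b_3\ge1/\log_k(1/s)$ for small $s$. All these paths have uniformly bounded total curvature by Theorem 3.7, yet moving one endpoint by $s$ moves the path by at least $1/\log_k(1/s)$.
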